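# A short derivation of the MSD of diffusion LMS in multitask networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Diffusion LMS is designed for networks whose nodes all estimate one parameter vector. Chen and Richard described its behavior when the nodes have different optimums. Their main result is a formula for the steady-state mean-square deviation (MSD), obtained for independent data with two small step-size approximations. We give a shorter proof of this result and of the three theorems that accompany it. Once its mean is subtracted, the weight error is a sum of orthogonal vectors, and Pythagoras' theorem gives the MSD at every instant. The argument needs neither approximation. It proves the published formulas for the approximate model, and exact versions for the algorithm itself when the regressors have finite fourth-order moments. The steady-state results assume the usual step-size bound and stability of the second-moment transition matrix. We also bound the error of the approximate model for small step sizes.

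## I. INTRODUCTION

Diffusion strategies let the nodes of a network learn from streaming data by communicating only with their neighbors [3], [4]. Their classical analysis supposes a common optimum. Chen and Richard [1] considered multitask networks, where the optimums differ. They stated four theorems, on convergence in the mean, mean-square stability, transient MSD and steady-state MSD. We regard the last as the main one.

The proofs appeared in the journal version [2], and are the simplest that we know of. They propagate a mean-square norm with an arbitrary weighting matrix. Because the estimates are biased, this relation contains a time-varying cross term. The relation is vectorized, approximated twice, and iterated to obtain stability. A separate passage to the limit, with a particular weighting, then gives the steady state. The same scheme serves for other multitask algorithms [5], [6].

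The aim of this paper is to show that most of these steps can be dropped. We subtract the mean *before* taking squares. The centered error starts from zero and is a sum of orthogonal terms, so there is no cross term to propagate and nothing to approximate. The resulting identity, (11) below, is the learning curve. Its limit gives stability and the steady state together. One further line converts the result to the notation of [1].

The ingredients are classical. Expansions in products of random matrices are standard for LMS and linear stochastic approximation, where the error is usually centered at the fixed point [7], [8]. Exact moment recursions for random linear systems are studied in [9], [10], and a Markov chain analysis of decentralized stochastic gradient descent with symmetric weights is given in [11]. The block maximum norm argument of Theorem 1 comes from [4]. Reading the MSD as bias plus variance is already proposed in [1]. Our contribution is the shorter route to the theorems of [1], which also yields their exact form. No result from these references is used in the proofs.

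## II. DIFFUSION LMS AND MULTITASK MODEL

Each node $k=1,\dots,N$ observes

$$d_k(n)=x_k^\top(n)\,w_k^*+z_k(n), \tag{1}$$

where the optimums $w_k^*\in\mathbb R^L$ are arbitrary. Starting from deterministic vectors $w_k(0)$, the adapt-then-combine (ATC) algorithm computes

$$\begin{aligned}\psi_k(n)&=w_k(n)+\mu_k\sum_\ell c_{\ell k}\,x_\ell(n)\big(d_\ell(n)-x_\ell^\top(n)w_k(n)\big),\\ w_k(n+1)&=\sum_\ell a_{\ell k}\,\psi_\ell(n).\end{aligned}\tag{2}$$

The matrices $A=(a_{\ell k})$ and $C=(c_{\ell k})$ are nonnegative, with $A^\top\mathbf 1=C\mathbf 1=\mathbf 1$. Their zero entries encode the topology, on which we impose no condition. We write

$$H_k(n)=\sum_\ell c_{\ell k}\,x_\ell(n)x_\ell^\top(n),\qquad R_k=E\{H_k(n)\},\qquad A_I=A\otimes I_L,$$

and $\|y\|_\Sigma^2=\|y\|^2_{\operatorname{vec}\Sigma}=y^\top\Sigma y$. A matrix is *stable* if its spectral radius $\rho$ is less than one.

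## III. PERFORMANCE ANALYSIS BY ORTHOGONAL EXPANSION

We work under the hypotheses of [1], [2], made explicit as follows.

**Independence assumption.** The regressors $x_k(n)$ and noises $z_k(n)$ are mutually independent over nodes and time, and their distributions do not depend on $n$. The noises have zero mean and variances $\sigma_{z,k}^2$. The matrices $R_{x,k}=E\{x_k(n)x_k^\top(n)\}$ are finite, and each $R_k$ is positive definite.

The Appendix shows that positive definiteness can be replaced, throughout this section, by the existence of the inverse in the bias formula of [1].

Let $v(n)=\operatorname{col}\{w_k(n)-w_k^*\}$ and $w^*=\operatorname{col}\{w_k^*\}$. The MSD is $\zeta(n)=\frac1N E\|v(n)\|^2$. Substituting (1) into (2) gives

$$v(n+1)=B(n)v(n)+g(n)-r(n), \tag{3}$$

where

$$\begin{aligned}B(n)&=A_I^\top\operatorname{diag}\{I_L-\mu_kH_k(n)\},\\ g(n)&=A_I^\top\operatorname{col}\Big\{\mu_k\sum_\ell c_{\ell k}\,x_\ell(n)z_\ell(n)\Big\},\\ r(n)&=A_I^\top\operatorname{col}\Big\{\mu_k\sum_\ell c_{\ell k}\,x_\ell(n)x_\ell^\top(n)(w_k^*-w_\ell^*)\Big\}-(A_I^\top-I)w^*.\end{aligned}\tag{4}$$

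The triples $(B(n),g(n),r(n))$ are i.i.d., and $g(n)$ has zero mean given $B(n)$ and $r(n)$. The formulas of [1] involve $B=E\{B(n)\}$, $r=E\{r(n)\}$, $G=E\{g(n)g^\top(n)\}$ and

$$K=E\{B^\top(n)\otimes B^\top(n)\},\qquad f(\Sigma,y)=E\{\|r(n)\|_\Sigma^2-2r^\top(n)\Sigma B(n)y\}. \tag{5}$$

The small step-size approximations [1, (33)–(34)] replace $B(n)$ and $r(n)$ in (5) by $B$ and $r$. (We restore the factor 2 missing from [1, (34)], as [2] does.) They amount to computing the moments of the *averaged model*

$$v(n+1)=Bv(n)+g(n)-r. \tag{6}$$

This is again a recursion of the form (3), with constant $B(n)$ and $r(n)$, so one proof covers two cases:

- For the averaged model (6), Theorems 1–4 below give the four theorems of [1].
- For the algorithm (3), they give exact versions. In this case Section III-B requires finite fourth-order moments of the regressors, so that (5) is defined.

### A. Mean weight behavior

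Since $B(n)$ is independent of $v(n)$, the mean $m(n)=E\{v(n)\}$ satisfies

$$m(n+1)=Bm(n)-r. \tag{7}$$

**Theorem 1 (Convergence in the mean).** *Under the independence assumption, suppose that*

$$0<\mu_k<2/\lambda_{\max}(R_k),\qquad k=1,\dots,N. \tag{8}$$

*Then $B$ is stable and, from any initial condition, $m(n)$ converges to*

$$b=-(I-B)^{-1}r. \tag{9}$$

*Proof.* By (8), $\beta=\max_k\|I_L-\mu_kR_k\|_2<1$. Each block of $By$ is a convex combination of the vectors $(I_L-\mu_\ell R_\ell)y_\ell$, so $\max_k\|(By)_k\|\le\beta\max_k\|y_k\|$. Hence $B^n\to0$, and $m(n)-b=B^n(m(0)-b)\to0$. ∎

### B. Second-order behavior

For a deterministic vector $y$, let $S(y)$ be the covariance matrix of one update started at $y$:

$$S(y)=\operatorname{Cov}\{B(n)y+g(n)-r(n)\}.$$

It is a polynomial in $y$, and equals $G$ in the averaged model. Write $\Sigma'=E\{B^\top(n)\Sigma B(n)\}$, which means $\operatorname{vec}\Sigma'=K\operatorname{vec}\Sigma$. Set $\Sigma_0=I$ and $\Sigma_{j+1}=\Sigma_j'$, so that $\operatorname{vec}\Sigma_j=K^j\sigma_I$ with $\sigma_I=\operatorname{vec}I$.

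The vector

$$\eta(n)=B(n)m(n)+g(n)-r(n)-m(n+1)$$

depends only on the data at time $n$. It has zero mean and covariance $S(m(n))$. By (3),

$$v(n+1)-m(n+1)=B(n)\big(v(n)-m(n)\big)+\eta(n).$$

Since $v(0)=m(0)$, it follows that

$$v(n)=m(n)+\sum_{j=0}^{n-1}B(n-1)\cdots B(n-j)\,\eta(n-1-j), \tag{10}$$

where the product is $I$ for $j=0$.

The $n+1$ terms on the right are square-integrable, being products of independent square-integrable factors. They are also orthogonal: in the inner product of any two, the earliest $\eta$ has zero mean and is independent of all the other factors. Averaging successively over $B(n-1),\dots,B(n-j)$ shows that the term of index $j$ has mean square $E\|\eta(n-1-j)\|^2_{\Sigma_j}$. Pythagoras' theorem now gives

$$\boxed{\,N\zeta(n)=\|m(n)\|^2+\sum_{j=0}^{n-1}\operatorname{tr}\{\Sigma_j\,S(m(n-1-j))\}.\,} \tag{11}$$

**Theorem 2 (Mean-square stability).** *Under the independence assumption and (8), suppose that $K$ is stable. Then, from any initial condition, $\zeta(n)$ converges to*

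$$\zeta^*=\frac1N\Big(\|b\|^2+\operatorname{tr}\{\Omega\,S(b)\}\Big),\qquad \Omega=\sum_{j\ge0}\Sigma_j. \tag{12}$$

*In the averaged model, (8) alone makes $K$ stable.*

*Proof.* The $\Sigma_j$ decay geometrically, and $S(m(n))\to S(b)$ by Theorem 1. Dominated convergence in (11) gives (12). In the averaged model, $\rho(K)=\rho(B^\top\otimes B^\top)=\rho(B)^2<1$. ∎

Equations (11) and (12) determine the transient and steady-state MSD. It remains to write them in the notation of [1]. For deterministic $y$ and symmetric $\Sigma$, evaluate $E\|B(n)y+g(n)-r(n)\|_\Sigma^2$ as squared mean plus variance, and also by expanding the square:

$$\|By-r\|_\Sigma^2+\operatorname{tr}\{\Sigma S(y)\}=\|y\|_{\Sigma'}^2+\operatorname{tr}\{\Sigma G\}+f(\Sigma,y). \tag{13}$$

**Theorem 3 (Transient MSD).** *Under the independence assumption, and for any step sizes, $\zeta(n)$ is given by (11). Equivalently, with $p(n)=E\{(B(n)m(n))^\top\otimes r^\top(n)\}$,*

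$$\begin{aligned}\zeta(n+1)=\zeta(n)+\frac1N\Big(&\operatorname{vec}(G)^\top K^n\sigma_I-\|v(0)\|^2_{(I-K)K^n\sigma_I}\\&+E\|r(n)\|^2_{K^n\sigma_I}-2\big(\Upsilon(n)+p(n)\big)\sigma_I\Big),\end{aligned}\tag{14}$$

$$\Upsilon(n+1)=\Upsilon(n)K+p(n)(K-I), \tag{15}$$

*where $\zeta(0)=\frac1N\|v(0)\|^2$ and $\Upsilon(0)=0$.*

*Proof.* Apply (13) to each trace in (11). The differences $\|m(n-1-j)\|^2_{\Sigma_{j+1}}-\|m(n-j)\|^2_{\Sigma_j}$ telescope, leaving

$$N\zeta(n)=\|v(0)\|_{\Sigma_n}^2+\sum_{j<n}\Big(\operatorname{tr}\{\Sigma_jG\}+E\|r(j)\|^2_{\Sigma_j}-2p(j)K^{n-1-j}\sigma_I\Big).$$

Subtracting consecutive values gives (14) with $\Upsilon(n)=\sum_{j<n}p(j)(K-I)K^{n-1-j}$, which is the solution of (15). ∎

The last subtraction is the same as in [2]. It only recovers the published form of the learning curve, and the main theorem does not depend on it.

**Theorem 4 (Steady-state MSD).** *Under the hypotheses of Theorem 2,*

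$$\zeta^*=\frac1N\operatorname{vec}(G)^\top(I-K)^{-1}\sigma_I+f\Big(\frac1N\Omega,\,b\Big),\qquad \operatorname{vec}\Omega=(I-K)^{-1}\sigma_I. \tag{16}$$

*Proof.* By its definition, $\Omega$ satisfies $\Omega-\Omega'=I$, that is, $(I-K)\operatorname{vec}\Omega=\sigma_I$. Since $Bb-r=b$, identity (13) with $y=b$ and $\Sigma=\Omega$ reads

$$\|b\|^2+\operatorname{tr}\{\Omega S(b)\}=\operatorname{tr}\{\Omega G\}+f(\Omega,b).$$

The left side is $N\zeta^*$ by (12). ∎

In the averaged model, (14)–(16) are equations (36)–(38) of [1]. There $S=G$, so the term $f$ in (16) is exactly $\|b\|^2/N$, and the main theorem says that

$$N\zeta^*=\|b\|^2+\sum_{j\ge0}\operatorname{tr}\{B^jG(B^j)^\top\}. \tag{17}$$

One may also read [1] as keeping the exact $K$ and approximating only $f$. Its formulas then result from making that replacement in the exact (14)–(16). When $C=I$, the vector $r(n)$ is deterministic and the replacement changes nothing.

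## IV. ACCURACY OF THE AVERAGED MODEL

The proof of the four theorems is complete. In [1] the approximations are checked by simulation. Here we supplement that check with a bound and an example. Comparing an algorithm with its averaged recursion follows the long-term model of [12], and the use of convexity follows [13].

Bars denote quantities of the averaged model, run with the same $g(n)$ and the same initial condition as the algorithm. With $\beta$ as in the proof of Theorem 1, let

$$\mu=\max_k\mu_k,\qquad \Delta=\max_{k,\ell}\|w_k^*-w_\ell^*\|,\qquad X_\ell(n)=x_\ell(n)x_\ell^\top(n)-R_{x,\ell},$$

$$\kappa=\max_k\sum_\ell c_{\ell k}^2\,\lambda_{\max}\big(E\{X_\ell^2(n)\}\big),\qquad \varepsilon=\frac{\kappa\mu^2}{1-\beta^2}.$$

If $\mu_k\lambda_{\max}(R_k)\le1$ for all $k$, then $1-\beta^2\ge\min_k\mu_k\lambda_{\min}(R_k)$. Thus $\varepsilon=O(\mu)$ as $\mu\to0$, provided the ratios of the step sizes stay bounded.

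**Proposition 1 (Approximation error).** *Under the independence assumption and (8), suppose that the regressors have finite fourth-order moments and that $\varepsilon<1$. Then the exact $K$ is stable, and*

$$0\le\zeta(n)-\bar\zeta(n)\le\frac{2\varepsilon}{1-\varepsilon}\Big(\Delta^2+N\max_{i\le n}\bar\zeta(i)\Big),$$

$$0\le\zeta^*-\bar\zeta^*\le\frac{2\varepsilon}{1-\varepsilon}\big(\Delta^2+N\bar\zeta^*\big).$$

*Proof.* For a random block vector $y$, put $[y]=\max_kE\|y_k\|^2$. Convexity gives $[A_I^\top y]\le[y]$ and $[By]\le\beta^2[y]$. The difference $\delta=v-\bar v$ satisfies $\delta(0)=0$ and $\delta(n+1)=B\delta(n)+h(n)$, where

$$h(n)=-A_I^\top\operatorname{col}\Big\{\mu_k\sum_\ell c_{\ell k}X_\ell(n)\big(w_k(n)-w_\ell^*\big)\Big\}.$$

Given the data before time $n$, the summands in each block are independent and have zero mean. Therefore

$$[\delta(n+1)]\le\beta^2[\delta(n)]+\kappa\mu^2\max_{k,\ell}E\|w_k(n)-w_\ell^*\|^2. \tag{18}$$

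Let $\Phi_n=B(n-1)\cdots B(0)$ and $\gamma=\beta^2+\kappa\mu^2<1$. For deterministic $y$, the same estimate applied to $\Phi_{n+1}y=B\Phi_ny+(B(n)-B)\Phi_ny$ gives $[\Phi_{n+1}y]\le\gamma[\Phi_ny]$. All entries of $\Phi_n$ thus tend to zero in mean square. Hence $K^n=E\{\Phi_n^\top\otimes\Phi_n^\top\}\to0$, and $K$ is stable.

Next, $h(j)$ is uncorrelated with every $g(i)$. For $i<j$, condition on the data before time $j$. For $i\ge j$, average over the noises at time $i$. So $\delta(n)$ has zero mean and is uncorrelated with $\bar v(n)$, which yields

$$\zeta(n)-\bar\zeta(n)=\tfrac1NE\|\delta(n)\|^2\le[\delta(n)],$$

$$E\|w_k(n)-w_\ell^*\|^2=E\|\delta_k(n)\|^2+E\|\bar v_k(n)+w_k^*-w_\ell^*\|^2.$$

The last term is at most $2(\Delta^2+N\bar\zeta(n))$, so (18) becomes

$$[\delta(n+1)]\le\gamma[\delta(n)]+2\kappa\mu^2\big(\Delta^2+N\bar\zeta(n)\big).$$

Since $\kappa\mu^2/(1-\gamma)=\varepsilon/(1-\varepsilon)$, iterating gives the first bound and taking upper limits gives the second. ∎

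**Example.** Take $N=2$, $L=1$, $C=I$, all $a_{\ell k}=\frac12$ and $w^*=(\theta,-\theta)^\top$. Let the regressors be standard Gaussian, with common step size $\mu$ and noise variance $\sigma^2>0$. Then

$$b=-w^*,\qquad G=\tfrac12\mu^2\sigma^2\,\mathbf 1\mathbf 1^\top,\qquad S(b)=G+\mu^2\theta^2\,\mathbf 1\mathbf 1^\top.$$

Each $B(n)$ maps into the span of $\mathbf 1$. It multiplies $\mathbf 1$ by a scalar with mean square $q=1-2\mu+2\mu^2$, so $\mathbf 1^\top\Sigma_j\mathbf 1=2q^j$. In the averaged model, $q$ is replaced by $(1-\mu)^2$. For $0<\mu<1$, formula (12) gives

$$\zeta^*=\theta^2+\frac{\mu(\sigma^2+2\theta^2)}{4-4\mu},\qquad \bar\zeta^*=\theta^2+\frac{\mu\sigma^2}{4-2\mu}.$$

The gap is $\mu\theta^2/2+O(\mu^2)$, so the order in Proposition 1 cannot be improved in general. For $1\le\mu<2$, condition (8) still holds, but (11) shows that the true MSD diverges. The hypothesis on the exact $K$ in Theorem 2 therefore cannot be dropped.

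## V. CONCLUSION AND PERSPECTIVES

Under the independence assumption, the second-order theorems of [1] follow from one orthogonal expansion around the mean trajectory. The expansion applies to the algorithm as well as to its small step-size model. Identity (11) uses only that the updates are i.i.d., affine and square-integrable, so it is available for other diffusion strategies of that kind. Temporally correlated regressors generally destroy the orthogonality and would require a different argument.

## APPENDIX: SINGULAR COVARIANCE MATRICES

Positive definiteness of the regressor covariances is assumed in [2], whereas [1] only writes the inverse $(I-B)^{-1}$. Section III uses definiteness only to prove that $B$ is stable. We show that this remains true if $\mu_k>0$ and $\mu_k\lambda_{\max}(R_k)<2$ for all $k$, and $I-B$ is invertible.

The symmetric matrices $M_\ell=I_L-\mu_\ell R_\ell$ have eigenvalues in $(-1,1]$. Suppose that $By=\lambda y$ with $y\ne0$ and $|\lambda|\ge1$, and choose a block $y_k$ of largest norm. In $\lambda y_k=\sum_\ell a_{\ell k}M_\ell y_\ell$, strict convexity of the squared norm forces $|\lambda|=1$ and $M_\ell y_\ell=\lambda y_k$ whenever $a_{\ell k}>0$. For these $\ell$ we have $\|M_\ell y_\ell\|=\|y_\ell\|$, hence $R_\ell y_\ell=0$ and $y_\ell=\lambda y_k$.

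Repeat the argument from each such $\ell$, and let $\mathcal S$ be the set of nodes reached in one or more steps. Then $R_\ell y_k=0$ for all $\ell\in\mathcal S$. The block rows of $B$ indexed by $\mathcal S$ vanish outside $\mathcal S$, and the corresponding principal submatrix fixes the vector whose blocks all equal $y_k$. Thus $1$ is an eigenvalue of $B$, a contradiction.
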